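\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathop{\mathbf{E}}\nolimits}
\newcommand{\Tr}{\mathop{\mathrm{Tr}}\nolimits}
\newcommand{\id}{\mathbf{1}}
\newcommand{\ellone}[1]{\left\|#1\right\|_1}
\newcommand{\elltwo}[1]{\left\|#1\right\|_2}

\title{{\bf A short proof of the Han-Kobayashi inner bound for the
quantum interference channel with sequential decoding}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sen proved that the Chong-Motani-Garg inner bound, and with it the
Han-Kobayashi inner bound, can be achieved by sequential decoding on every
memoryless two user interference channel with finite classical inputs and
finite dimensional quantum outputs. We give a short, self-contained proof
of this theorem. As in the original, the senders use the random code of
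Chong, Motani and Garg, and each receiver tries one projector after
another, each determined by the candidate codewords alone.

The proof works with the Gram matrix of the output states. The decoding
error of the pretty good measurement is at most the trace norm of the
off-diagonal part of this matrix. That part is a sum of five pieces, one
for each classical error event. By the triangle inequality the pieces can
be estimated separately, so typical projectors belonging to different
error events never have to be combined. An averaging argument then turns
the measurement into a sequential decoder. No intersection or tilting of
subspaces is needed.
\end{abstract}

\section{Introduction}
A classical receiver who listens to several senders can be misled in
several ways, depending on which of the messages it gets wrong. Each kind
of error is excluded by a typicality test, and the receiver simply runs all
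the tests. This is how the inner bound of Han and Kobayashi~\cite{hk} for
the interference channel is proved, and also its equivalent form due to
Chong, Motani and Garg~\cite{cmg,cmgg}. When the channel output is quantum,
the tests become projectors that need not commute, and it is no longer
clear how to run all of them.

Fawzi et al.~\cite{fhssw} reduced the Han-Kobayashi bound for the
interference channel with classical inputs and quantum outputs, or ccqq-IC,
to a conjecture on simultaneous decoding. Sen~\cite{sen:seq} then proved
the bound, with a sequential decoder. He arranges the typical projectors in
two chains. One chain is absorbed into a smoothed version of the channel,
and the other is merged into a single projector by two applications of the
structure theorem for a pair of subspaces. Other routes use a two sender
decoder together with rate splitting and the geometry of the rate
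region~\cite{savov}, or polar codes~\cite{hmw}. Later
Sen~\cite{sen:typ,sen:inner} obtained one-shot simultaneous decoders for
any number of senders by tilting subspaces inside a larger Hilbert space.
The most elementary treatment of simultaneous decoding that we know is
Wilde's~\cite{wilde}, for multiple access channels. It attaches auxiliary
labels to the output states, controls the span of the tilted rejection
subspaces, applies Cheng's trace inequality~\cite{cheng}, and finally
removes the labels.

In this paper we show that the tests do not have to be combined at all.
Let $G$ be the block matrix with blocks
$\sqrt{\rho_m}\sqrt{\rho_{m'}}/M$, where $\rho_1,\ldots,\rho_M$ are the
output states of a code. The pretty good measurement errs with probability
at most the trace norm of the off-diagonal part of $G$. We sort the
off-diagonal blocks according to the classical error event that the pair
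$(m,m')$ represents. Keeping the blocks of one kind and erasing the others
increases trace norms by at most a factor of $4$. We may therefore
\emph{approximate $G$ differently for each error event}, using only the
typical projectors that this event calls for, and finish with a second
moment calculation. This already gives the Han-Kobayashi rates. To obtain a
sequential decoder, we average the measurement over the codebook and round
the result to projectors. The outcome is Theorem~\ref{thm:ic}, which is
Sen's theorem for memoryless channels with finite input alphabets and
finite dimensional outputs. Apart from basic matrix analysis, the only tool
used without proof is Hoeffding's inequality.

The idea of splitting a trace norm into terms that are smoothed separately
comes from the work of Colomer and Winter~\cite{cw} on multiparty
decoupling and of Cheng, Gao and Berta~\cite{cgb} on convex splitting. Our
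contribution is to apply it to the Gram matrix of a classical code, with
the error events as the terms. The description of the pretty good
measurement by $\sqrt G$ is well known~\cite{hjsww,montanaro}. (A Gram
matrix also occurs in~\cite{wilde}, but it is that of the auxiliary label
vectors.) Extracting a binary test from a decoder is the usual first step
of a converse proof; see~\cite{wr} and, for two senders,~\cite{kn}.
Lemma~\ref{lem:seq} and the distinction of two cases in
Section~\ref{sec:ic} are from~\cite{sen:seq}, and we include their proofs.

\subsection{Organisation of the paper}
Section~\ref{sec:prelim} recalls typical projectors and bounds the error of
two measurements. Section~\ref{sec:mac} treats the multiple access channel
seen by one receiver; the main estimate is in Section~\ref{subsec:pgm}.
Section~\ref{sec:ic} deduces the inner bound for the ccqq-IC, and
Section~\ref{sec:discussion} contains closing remarks.

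\section{Preliminaries}
\label{sec:prelim}
All alphabets are finite, all Hilbert spaces are finite dimensional, and
logarithms are to base~$2$. We write $\ellone{\cdot}$ for the trace norm
and $\elltwo{\cdot}$ for the Hilbert-Schmidt norm. The Cauchy-Schwarz
inequality gives $\ellone{ST}\le\elltwo S\elltwo T$ and
$\ellone S^2\le\mathrm{rank}(S)\elltwo S^2$.

\subsection{Typical projectors}
Let $W$ be a random variable and $\{\rho_w\}$ a family of states of a
system $B$. Put $H(B|W):=\E H(\rho_W)$ and
$\rho_{w^n}:=\rho_{w_1}\otimes\cdots\otimes\rho_{w_n}$, and let $W^n$
consist of $n$ independent copies of $W$. Given $\delta>0$, let $\Pi_{w^n}$
be the spectral projector of $\rho_{w^n}$ for the eigenvalues between
$2^{-n(H(B|W)+\delta)}$ and $2^{-n(H(B|W)-\delta)}$.

\begin{fact}
\label{fact:typ}
There is a sequence $\epsilon_n$, exponentially small in $n$, such that
\[
\Tr\Pi_{w^n}\le 2^{n(H(B|W)+\delta)},\quad
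\Pi_{w^n}\rho_{w^n}\Pi_{w^n}\le 2^{-n(H(B|W)-\delta)}\id,\quad
\E\Tr[\rho_{W^n}(\id-\Pi_{W^n})]\le\epsilon_n.
\]
\end{fact}
The first two bounds follow from the definition. For the third, draw $W^n$
and measure $\rho_{W^n}$ in its product eigenbasis. The negative logarithm
of the eigenvalue found is a sum of $n$ independent bounded variables of
mean $H(B|W)$, and Hoeffding's inequality applies.

\subsection{Error bounds for two measurements}
Let $\rho_1,\ldots,\rho_M$ be equally likely states. Put
$A_m:=\sqrt{\rho_m/M}$ and let $A:=(A_1\ \cdots\ A_M)$ be the block row
that they form, so that $\elltwo A=1$. The \emph{Gram matrix} is
$G:=A^\dagger A$, with blocks $G_{mm'}=A_m^\dagger A_{m'}$. The
\emph{pretty good measurement} has the elements
$\Lambda_m:=\Sigma^{-1/2}A_mA_m^\dagger\Sigma^{-1/2}$, where
$\Sigma:=AA^\dagger$ is inverted on its support. They sum to the projector
onto that support, which contains the support of every $\rho_m$.

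\begin{lemma}
\label{lem:pgm}
Partition the indices $1,\ldots,M$ into groups. Obtain $D$ from $G$ by
erasing the blocks $G_{mm'}$ with $m$ and $m'$ in different groups. The
probability that the outcome of the pretty good measurement lies outside
the group of the true index is at most $\ellone{G-D}$.
\end{lemma}
\begin{proof}
The singular value decomposition of $A$ shows that
$A^\dagger\Sigma^{-1/2}A=\sqrt G$. Hence the probability that the true
index is $m$ and the outcome is $m'$ equals
\[
\Tr[\Lambda_{m'}A_mA_m^\dagger]
=\bigl\|A_{m'}^\dagger\Sigma^{-1/2}A_m\bigr\|_2^2
=\bigl\|(\sqrt G)_{m'm}\bigr\|_2^2 .
\]
The matrix $D$ is positive, and $\sqrt D$ has no blocks between different
groups. So the probability in question is at most $\elltwo K^2$, where
$K:=\sqrt G-\sqrt D$.

It remains to apply the Powers-St{\o}rmer inequality
$\elltwo K^2\le\ellone{G-D}$~\cite{ps}, whose proof is as follows. With
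$L:=\sqrt G+\sqrt D$ we have $G-D=(KL+LK)/2$ and $L\ge\pm K$. If $\{e_i\}$
is an orthonormal eigenbasis of $K$ with eigenvalues $\kappa_i$, then
\[
\ellone{G-D}\ge\sum_i|\langle e_i|(G-D)|e_i\rangle|
=\sum_i|\kappa_i|\,\langle e_i|L|e_i\rangle\ge\sum_i\kappa_i^2 .\qedhere
\]
\end{proof}

The \emph{sequential decoder} for a list of orthogonal projectors
$P_1,P_2,\ldots$ performs the measurements $\{P_i,\id-P_i\}$ in order. It
stops and outputs $i$ the first time that an outcome $P_i$ occurs, and it
fails if none does.

\begin{lemma}[\cite{sen:seq}]
\label{lem:seq}
On a state $\rho$, the sequential decoder outputs $k$ with probability at
least $1-2\sqrt s$, where
$s:=\Tr[\rho(\id-P_k)]+\sum_{i<k}\Tr[\rho P_i]$.
\end{lemma}
\begin{proof}
Let $P'_i:=\id-P_i$ for $i<k$ and $P'_k:=P_k$. Let $S_0:=\sqrt\rho$ and
$S_i:=P'_iS_{i-1}$, so that the probability is $\elltwo{S_k}^2$. The two
terms in $S_0-S_i=(\id-P'_i)S_0+P'_i(S_0-S_{i-1})$ are orthogonal, whence
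\[
\elltwo{S_0-S_i}^2\le\Tr[\rho(\id-P'_i)]+\elltwo{S_0-S_{i-1}}^2 .
\]
Thus $\elltwo{S_0-S_k}^2\le s$ and $\elltwo{S_k}\ge1-\sqrt s$, which gives
the claim.
\end{proof}

\section{Decoding for the Chong-Motani-Garg multiple access channel}
\label{sec:mac}

\subsection{The code and its error events}
\label{subsec:code}
Let $Z=(Q,U,X,V)$ have a distribution of the form $p(q)p(u,x|q)p(v|q)$. To
each value $z=(q,u,x,v)$ is attached a state $\rho_z=\rho_{q,x,v}$ of $B$,
which does not depend on $u$. If $W$ consists of some of the four
components of $Z$, put $\rho_w:=\E[\rho_Z\mid W=w]$. Taking tensor
products, we get $\rho_{w^n}=\E[\rho_{Z^n}\mid W^n=w^n]$. Entropic
quantities refer to the classical-quantum state of $ZB$.

\paragraph{Encoding strategy:}
A message is a triple $m=(m_1,m_2,m_3)$ with $1\le m_i\le M_i$, and there
are $M:=M_1M_2M_3$ equally likely messages. Draw $q^n\sim Q^n$. Given
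$q^n$, draw all $u^n(m_1)\sim U^n|q^n$ and all $v^n(m_3)\sim V^n|q^n$
independently. Given these, draw all
$x^n(m_1,m_2)\sim X^n|(q^n,u^n(m_1))$ independently. The codeword of $m$ is
\[
z(m):=\bigl(q^n,\,u^n(m_1),\,x^n(m_1,m_2),\,v^n(m_3)\bigr).
\]
It is distributed as $Z^n$, and the receiver obtains the state
$\rho_{z(m)}$. We call this setting the CMG-MAC.

\medskip
Each ordered pair $(m,m')$ of distinct messages belongs to exactly one of
the five \emph{classes} below. The last column lists the corresponding
inequality on rates $r_1,r_2,r_3\ge0$.
\begin{center}
\begin{tabular}{c l l l l}
\hline\hline
$t$ & pairs of class $t$ & $W_t$ & $F_t$ & inequality $t$\\
\hline
1 & $m_1=m_1'$, $m_2\ne m_2'$, $m_3=m_3'$ & $QUV$ & $\{2\}$
  & $r_2\le I(X:B|UVQ)$\\
2 & $m_1\ne m_1'$, $m_3=m_3'$ & $QV$ & $\{1,2\}$
  & $r_1+r_2\le I(X:B|VQ)$\\
3 & $m_1=m_1'$, $m_2\ne m_2'$, $m_3\ne m_3'$ & $QU$ & $\{2,3\}$
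  & $r_2+r_3\le I(XV:B|UQ)$\\
4 & $m_1\ne m_1'$, $m_3\ne m_3'$ & $Q$ & $\{1,2,3\}$
  & $r_1+r_2+r_3\le I(XV:B|Q)$\\
5 & $m_1=m_1'$, $m_2=m_2'$, $m_3\ne m_3'$ & $QUX$ & $\{3\}$
  & $r_3\le I(V:B|XQ)$\\
\hline\hline
\end{tabular}
\end{center}
Neither $\rho_{q,u,x,v}$ nor $\rho_{q,u,x}$ depends on $u$. So in every
row the inequality reads
\[
\sum_{i\in F_t}r_i\le I_t:=H(B|W_t)-H(B|Z).
\]
A \emph{$t$-cell} is the set of messages obtained by fixing the indices
$m_i$ with $i\notin F_t$. It has $N_t:=\prod_{i\in F_t}M_i$ elements. Write
$w_t(m)$ for the $W_t$-part of $z(m)$. The encoding strategy has the
following two properties.
\begin{itemize}
\item[(P1)] The sequence $w_t(m)$ is the same for all $m$ in a $t$-cell,
and the two messages of a pair of class $t$ lie in the same $t$-cell.
\item[(P2)] If $(m,m')$ has class $t$, then conditioned on $w_t(m)=w^n$ the
codewords $z(m)$ and $z(m')$ are independent, and each is distributed as
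$Z^n$ given $W_t^n=w^n$.
\end{itemize}

\subsection{The pretty good measurement}
\label{subsec:pgm}
Fix $\gamma>0$ and take $M_i:=\lceil2^{n(r_i-\gamma)}\rceil$. We use
Fact~\ref{fact:typ} with $\delta:=\gamma/4$ for $Z$ and for
$W_1,\ldots,W_5$, and let $\epsilon_n$ be the largest of the six resulting
bounds. Let $A$ and $G$ be the block row and the Gram matrix of the states
$\rho_{z(m)}$.

For a block matrix $S$ indexed by messages, let $S^{(t)}$ be the result of
erasing all blocks outside class $t$. Let $\Delta_1$, $\Delta_{12}$ and
$\Delta_3$ be the maps that keep only the blocks with $m_1=m_1'$, with
$(m_1,m_2)=(m_1',m_2')$, and with $m_3=m_3'$, respectively. Each is an
average of conjugations by diagonal sign matrices, so it does not increase
the trace norm. For $t=1,\ldots,5$ the map $S\mapsto S^{(t)}$ is
\[
(\Delta_1-\Delta_{12})\Delta_3,\quad
(1-\Delta_1)\Delta_3,\quad
(\Delta_1-\Delta_{12})(1-\Delta_3),\quad
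(1-\Delta_1)(1-\Delta_3),\quad
\Delta_{12}(1-\Delta_3).
\]
Consequently
\begin{equation}
\label{eq:mask}
\bigl\|S^{(t)}\bigr\|_1\le4\ellone S .
\end{equation}

\begin{lemma}
\label{lem:main}
If inequality $t$ holds, then
$\E\|G^{(t)}\|_1\le\eta_n:=12\sqrt{\epsilon_n}+3\cdot2^{-n\gamma/4}$.
\end{lemma}
\begin{proof}
If $N_t=1$, class $t$ is empty and $G^{(t)}=0$. Otherwise $r_i>\gamma$ for
some $i\in F_t$. Then $M_i\le2\cdot2^{n(r_i-\gamma)}$, while
$M_j\le2\cdot2^{nr_j}$ for all $j$. Hence $N_t\le8\cdot2^{n(I_t-\gamma)}$.

We approximate $A$ by a block row $\tilde A$ that is used for this class
only:
\[
\tilde A_m:=\Pi_{w_t(m)}\,A_m\,\Pi_{z(m)},\qquad
\tilde G:=\tilde A^\dagger\tilde A .
\]
The two terms in
$A_m-\tilde A_m=(\id-\Pi_{w_t(m)})A_m+\Pi_{w_t(m)}A_m(\id-\Pi_{z(m)})$ are
orthogonal. Since $\E[\rho_{Z^n}\mid W_t^n]=\rho_{W_t^n}$,
Fact~\ref{fact:typ} gives
\[
\E\|A-\tilde A\|_2^2\le
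\E\Tr[\rho_{W_t^n}(\id-\Pi_{W_t^n})]+\E\Tr[\rho_{Z^n}(\id-\Pi_{Z^n})]
\le2\epsilon_n .
\]
Now $G-\tilde G=A^\dagger(A-\tilde A)+(A-\tilde A)^\dagger\tilde A$ and
$\|\tilde A\|_2\le\elltwo A=1$, so
$\|G-\tilde G\|_1\le2\|A-\tilde A\|_2$. By~\eqref{eq:mask},
\begin{equation}
\label{eq:approx}
\E\bigl\|G^{(t)}-\tilde G^{(t)}\bigr\|_1\le8\sqrt{2\epsilon_n}
\le12\sqrt{\epsilon_n}.
\end{equation}

Next, let $(m,m')$ have class $t$, and write $w:=w_t(m)=w_t(m')$. Then
$\tilde G_{mm'}=\Pi_{z(m)}A_m\Pi_wA_{m'}\Pi_{z(m')}$. Dropping the outer
projectors, and using (P2) and Fact~\ref{fact:typ}, we get
\[
M^2\,\E\|\tilde G_{mm'}\|_2^2
\le\E\Tr[\Pi_w\rho_{z(m)}\Pi_w\rho_{z(m')}]
=\E\Tr[\Pi_w\rho_w\Pi_w\rho_w]
\le2^{-n(H(B|W_t)-\delta)} .
\]
There are at most $MN_t$ such pairs. The range of $\tilde G^{(t)}$ lies in
that of $\bigoplus_m\Pi_{z(m)}$, so its rank is at most
$M2^{n(H(B|Z)+\delta)}$. Therefore
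\[
\E\bigl\|\tilde G^{(t)}\bigr\|_1^2
\le M2^{n(H(B|Z)+\delta)}\cdot MN_t\cdot M^{-2}2^{-n(H(B|W_t)-\delta)}
=N_t\,2^{-n(I_t-2\delta)}\le8\cdot2^{-n\gamma/2}.
\]
Take the square root and add~\eqref{eq:approx}.
\end{proof}

We now apply Lemma~\ref{lem:pgm}. If the messages are grouped according to
$(m_1,m_2)$, then $G-D=G^{(1)}+\cdots+G^{(4)}$. If each message is a group
by itself, then $G-D=G^{(1)}+\cdots+G^{(5)}$. The triangle inequality and
Lemma~\ref{lem:main} yield our first theorem.

\begin{theorem}
\label{thm:pgm}
Consider the CMG-MAC with $M_i=\lceil2^{n(r_i-\gamma)}\rceil$, where
$r_i\ge0$ and $\gamma>0$. Under inequalities 1--4, the pretty good
measurement recovers $(m_1,m_2)$ with expected average error at most
$4\eta_n$. Under inequalities 1--5, it recovers $(m_1,m_2,m_3)$ with
expected average error at most $5\eta_n$. The sequence $\eta_n$ is
exponentially small in $n$.
\end{theorem}

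\subsection{A sequential decoder}
\label{subsec:seq}
Assume inequalities 1--5. The operators $\Lambda_m$ of
Theorem~\ref{thm:pgm} depend on the whole codebook. We remove this
dependence by averaging. Let $\mu$ be a uniformly random message,
independent of the codebook, and for each $z^n$ of positive probability
define
\[
T_{z^n}:=\E[\Lambda_\mu\mid z(\mu)=z^n].
\]
These are fixed operators between $0$ and $\id$. By Theorem~\ref{thm:pgm},
\[
\E\Tr[T_{Z^n}\rho_{Z^n}]=\E\Tr[\Lambda_\mu\rho_{z(\mu)}]\ge1-5\eta_n .
\]
By (P1) the state $\rho_{w_t(m)}$ is constant on each of the $M/N_t$
$t$-cells, and the $\Lambda_m$ of a cell sum to at most $\id$. Hence
\[
\E\Tr[T_{Z^n}\rho_{W_t^n}]
=\frac1M\,\E\sum_m\Tr[\Lambda_m\rho_{w_t(m)}]\le\frac1{N_t}.
\]
Let $P_{z^n}$ be the spectral projector of $T_{z^n}$ for the eigenvalues
above $1/2$. Then $P_{z^n}\le2T_{z^n}$ and
$\id-P_{z^n}\le2(\id-T_{z^n})$, so
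\begin{equation}
\label{eq:tests}
\E\Tr[(\id-P_{Z^n})\rho_{Z^n}]\le10\eta_n,\qquad
\E\Tr[P_{Z^n}\rho_{W_t^n}]\le2/N_t\quad(t=1,\ldots,5).
\end{equation}

\paragraph{Decoding strategy:}
The senders use the encoding strategy of Section~\ref{subsec:code} with the
slightly smaller sizes $M'_i:=\lceil2^{n(r_i-2\gamma)}\rceil$. The receiver
runs the sequential decoder for the projectors $P_{z(m)}$, taking the
messages $m$ in any fixed order.

\medskip
Suppose that $m$ is sent. If $(m,m')$ has class $t$, then (P2)
and~\eqref{eq:tests} give
\[
\E\Tr[P_{z(m')}\rho_{z(m)}]=\E\Tr[P_{Z^n}\rho_{W_t^n}]\le2/N_t .
\]
If there is any such $m'$, then $r_i>2\gamma$ for some $i\in F_t$, and so
$M'_i\le2\cdot2^{-n\gamma}M_i$. As $M'_j\le M_j$ for all $j$, the number of
such $m'$ is at most $2\cdot2^{-n\gamma}N_t$. Thus each class contributes
at most $4\cdot2^{-n\gamma}$ to the expectation of the quantity $s$ in
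Lemma~\ref{lem:seq}. That lemma and the concavity of the square root prove
the following.

\begin{theorem}
\label{thm:seq}
Let $r_1,r_2,r_3\ge0$ satisfy inequalities 1--5, and let $\gamma>0$. There
are orthogonal projectors $P_{z^n}$ on $B^n$, independent of the codebook,
with the following property. For the CMG-MAC with message sets of sizes
$\lceil2^{n(r_i-2\gamma)}\rceil$, the sequential decoder for the projectors
$P_{z(m)}$ recovers each message with expected error at most
$2\sqrt{10\eta_n+20\cdot2^{-n\gamma}}$.
\end{theorem}

\paragraph{Fewer senders:}
With $Q$ and $U$ constant and $r_1=0$, Theorem~\ref{thm:seq} gives the
usual pentagon for two senders. If $V$ is also constant and $r_3=0$, it
gives the Holevo rate $I(X:B)$ for one sender.

\section{Sequential decoding for the interference channel}
\label{sec:ic}
A ccqq-IC maps inputs $x$ and $y$ of two senders to a state
$\rho^{B_1B_2}_{x,y}$, of which receiver $j$ holds the system $B_j$. Fix a
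distribution $p(q)p(u,x|q)p(v,y|q)$. Entropic quantities now refer to the
resulting classical-quantum state of $QUXVYB_1B_2$. The
\emph{Chong-Motani-Garg region} is the union, over all such distributions,
of the pairs $(R_1,R_2)=(R_{1c}+R_{1p},\,R_{2c}+R_{2p})$ whose four
nonnegative summands satisfy
\begin{equation}
\label{eq:cmg}
\begin{aligned}
R_{1p}&\le I(X:B_1|UVQ), & R_{1c}+R_{1p}&\le I(X:B_1|VQ),\\
R_{1p}+R_{2c}&\le I(XV:B_1|UQ), &\quad
R_{1c}+R_{1p}+R_{2c}&\le I(XV:B_1|Q),
\end{aligned}
\end{equation}
and the four inequalities obtained by the exchanges $1\leftrightarrow2$,
$U\leftrightarrow V$, $X\leftrightarrow Y$.

This region contains the Han-Kobayashi region. There $X$ is a function of
$Q$, $U$ and a private variable $U'$, likewise for $Y$, and the four
auxiliary variables are independent given $Q$. Receiver~1 is subject to the
seven multiple access inequalities for $U$, $U'$ and $V$. Since
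$H(B_1|QUU'V)=H(B_1|QXV)$, the four of these that involve $R_{1p}$ are
exactly~\eqref{eq:cmg}. The same holds for receiver~2.

\paragraph{Encoding strategy:}
Fix $\gamma>0$. For each of the four rates $R$ take a message set of size
$\lceil2^{n(R-2\gamma)}\rceil$. Draw $q^n\sim Q^n$. For sender~1 draw
$u^n(m_{1c})\sim U^n|q^n$ and then
$x^n(m_{1c},m_{1p})\sim X^n|(q^n,u^n(m_{1c}))$, as in
Section~\ref{subsec:code}. For sender~2 draw $v^n(m_{2c})$ and
$y^n(m_{2c},m_{2p})$ in the same way, independently of sender~1 given
$q^n$. The channel inputs are $x^n(m_{1c},m_{1p})$ and
$y^n(m_{2c},m_{2p})$.

\medskip
Consider receiver~1. Its error probability is linear in the state that it
receives. In computing the expected error we may therefore average this
state over all codewords that the decoder does not use. There are two
cases.
\begin{itemize}
\item[(a)] Suppose that $R_{2c}\le I(V:B_1|XQ)$. The decoder does not use
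the codewords $y^n$. Averaging over them leaves the CMG-MAC with
\[
\rho_{q,x,v}:=\sum_yp(y|v,q)\rho^{B_1}_{x,y},\qquad
(r_1,r_2,r_3):=(R_{1c},R_{1p},R_{2c}).
\]
Inequalities 1--4 are~\eqref{eq:cmg} and inequality 5 is our supposition,
so Theorem~\ref{thm:seq} applies.

\item[(b)] Otherwise, subtract $R_{2c}>I(V:B_1|XQ)=I(V:B_1|UXQ)$ from the
last two inequalities of~\eqref{eq:cmg}. The chain rule gives
\begin{equation}
\label{eq:ignore}
R_{1p}\le I(X:B_1|UQ),\qquad R_{1c}+R_{1p}\le I(X:B_1|Q).
\end{equation}
Now the decoder uses no codeword of sender~2. Averaging over them leaves
the CMG-MAC with a constant fourth variable, the states
$\sum_yp(y|q)\rho^{B_1}_{x,y}$, and $(r_1,r_2,r_3):=(R_{1c},R_{1p},0)$.
Inequalities 1--5 reduce to~\eqref{eq:ignore}, so Theorem~\ref{thm:seq}
applies again.
\end{itemize}
In both cases receiver~1 recovers $(m_{1c},m_{1p})$ with exponentially
small expected error. By symmetry, receiver~2 recovers $(m_{2c},m_{2p})$
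from the same random code. The receivers measure different systems, so the
probability that at least one of them errs is at most the sum of their
error probabilities. For some choice of $q^n$ and of the codewords, this
sum, averaged over the messages, is no larger than its expectation. The
main theorem follows.

\begin{theorem}
\label{thm:ic}
Consider a memoryless ccqq-IC with finite input alphabets and finite
dimensional outputs. Let $(R_1,R_2)$ lie in its Chong-Motani-Garg region,
which contains its Han-Kobayashi region, and let $\gamma>0$. The random
code above has rates at least $R_1-4\gamma$ and $R_2-4\gamma$, and both
receivers can decode it sequentially with expected average error
exponentially small in $n$. Each decoding projector acts on the receiver's
own output and is a fixed function of $q^n$ and the candidate codewords. In
particular, every point of the region is achievable by deterministic codes
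with sequential decoders.
\end{theorem}

Case (b) needs only~\eqref{eq:ignore}. So for either receiver the
hypothesis~\eqref{eq:cmg} may be replaced by~\eqref{eq:ignore}, and the
proof also covers the larger, two part set of rate quadruples considered
in~\cite{sen:seq}.

\paragraph{Achievability alone:}
If the decoders need not be sequential, then Lemma~\ref{lem:seq},
Section~\ref{subsec:seq} and the two cases can all be omitted. Use message
sets of sizes $\lceil2^{n(R-\gamma)}\rceil$, and apply the first part of
Theorem~\ref{thm:pgm} to the CMG-MAC described in (a). Its hypothesis is
exactly~\eqref{eq:cmg}.

\section{Discussion and open problems}
\label{sec:discussion}
The step that removes the usual difficulty is~\eqref{eq:mask}. It lets
every error event have its own approximation $\tilde G$ of the Gram matrix,
and the five approximations need not be compatible in any way. The
alternative of asking for one state that is smooth for all marginals at
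once leads to the multiparty typicality conjecture, which
Collins~\cite{collins} has shown to be false for general quantum states.

We have worked only with many independent uses of the channel, whereas
\cite{sen:inner,wilde} give one-shot bounds. Our projectors $P_{z^n}$ are
defined through an average over codebooks. They are less explicit than
those of~\cite{sen:seq}, and we make no claim about the cost of
implementing them. It would be interesting to have a closed formula for
projectors satisfying~\eqref{eq:tests} with an equally short analysis.

\end{document}
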